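# On the length of descent paths in concave knapsack problems

Claude

*Autonomous unpublished manuscript*

We consider the minimization of a separable, strictly concave, differentiable function of $n$ bounded variables subject to linear equations. We study methods which, like the active set method, move between vertices along edges of nonpositive initial slope. With one equation, a greedy pivot rule reaches a local minimizer from any vertex in at most $2n^2$ pivots, and no rule can guarantee fewer than $n(n-1)/2$. With two equations there is no polynomial rule. We construct nondegenerate quadratic problems with $n=8k+1$ variables, and a starting vertex from which every pivot rule needs at least $10(2^k-1)$ pivots to reach a stationary point.

*Key words:* Concave functions, knapsack problems, local minimizers, active set methods, pivot rules, lower bounds.

## 1. Introduction

Consider the problem

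$$\min\Big\{q(x)=\sum_{i=1}^n q_i(x_i):\ l\le x\le u,\ Ax=b\Big\},\tag{1.1}$$

where the bounds are finite, $A$ has $m$ rows, and each $q_i$ is strictly concave and differentiable. The case $m=1$ is the concave knapsack problem. Although global minimization is NP-hard in this case, Moré and Vavasis [1991] compute a local minimizer with $O(n\log n)$ operations and derivative evaluations. Vavasis [1992] treats separable indefinite quadratics with $O(n(\log n)^2)$ operations.

The algorithm of Moré and Vavasis builds its answer from scratch, and it depends on there being a single equation. The obvious alternative, which they mention, is a standard quadratic programming algorithm. An active set method accepts any number of equations and improves on a given starting point. At a nondegenerate vertex it releases one bound whose multiplier has the wrong sign, and by concavity it then travels to the far end of the resulting edge. A *pivot rule* selects the bound. Moré and Vavasis observe that the only guarantee for such algorithms is finite termination at a stationary point. The aim of this paper is to determine what can be guaranteed with the best possible pivot rule.

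We show that the worst-case number of pivots is $\Theta(n^2)$ for $m=1$ and $2^{\Theta(n)}$ for $m=2$. Both lower bounds hold for quadratics. They are unconditional, and they apply to randomized rules and to rules with unlimited memory and computing time. They concern only methods that follow descent edges, as defined in Section 2. We make no claim about the complexity of finding a local minimizer by other means.

For quadratic programs over general polytopes, finding a local minimizer is NP-hard (Ahmadi and Zhang [2022]) and finding a stationary point is CLS-complete (Fearnley, Goldberg, Hollender, and Savani [2023]). Unconditional bounds for all pivot rules of the active set method are recent. Disser and Mosis [2025] obtain an exponential bound for a polynomial of degree $n$ on the cube. The work closest to ours is that of Bach, Disser, Huiberts, and Mosis [2026], who force $2^d-1$ pivots on a polytope with $2d$ facets in $R^d$. Their objective, written for minimization, is concave, has only one nonlinear variable, and may be taken to be quadratic.

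The construction of Bach et al. rests on a planar projection of the feasible set with exponentially many vertices. No such projection exists in (1.1) when $m$ is fixed. Indeed, a planar projection is a section of a zonotope with $n$ generators in $R^{m+2}$, and so has $O(n^{m+1})$ vertices. We use concavity in many variables instead. This reduces the constraints to bounds and two equations, and our upper bound shows that the number two is optimal.

Section 2 defines descent paths. Section 3 contains the upper and lower bounds for one equation. In Section 4 we construct the problems with two equations, and in Section 5 we prove the exponential lower bound.

## 2. Descent paths for concave problems

Let $q$ be strictly concave and differentiable on a polytope $\Omega$. The edge from a vertex $x$ to an adjacent vertex $y$ is a *descent edge* if

$$\nabla q(x)^{\mathrm T}(y-x)\le 0.$$

Strict concavity implies that $q$ is then strictly decreasing along the edge. A *pivot* is a move along a descent edge, and a *descent path* is a sequence of pivots. A point $x$ is *stationary* if $\nabla q(x)^{\mathrm T}d\ge0$ for every feasible direction $d$. Every local minimizer is stationary.

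**Lemma 2.1.** *A vertex is a local minimizer if and only if no descent edge starts there.*

**Proof.** A descent edge contains points arbitrarily close to $x$ with smaller values of $q$. If there is no descent edge, then $\nabla q(x)^{\mathrm T}d>0$ for every feasible direction $d\ne0$, because $d$ is a nonnegative combination of edge directions. By Theorem 2.1 of Moré and Vavasis [1991], this condition characterizes the strict local minimizers of a differentiable concave function on a polyhedron. □

Our lower bounds count the pivots needed to reach a stationary point. They therefore also cover methods that insist on a negative slope.

We need the usual description of the graph of the knapsack polytope

$$\Big\{x:\ l\le x\le u,\ \sum_i x_i=\gamma\Big\},\qquad l_i<u_i.\tag{2.1}$$

A feasible point is a vertex if and only if at most one variable is strictly between its bounds. Such a variable is *basic*. A *transfer* decreases one variable, the *donor*, and increases another, the *receiver*, by the same positive amount, until one of them reaches a bound. If a vertex has a basic variable, its edges are the transfers that involve this variable. Otherwise all transfers are edges.

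We call $p_i=\partial q/\partial x_i$ the *price* of $x_i$. Thus an edge is a descent edge if and only if the price of the donor is at least that of the receiver.

## 3. Problems with one equation

Assume that $m=1$. A variable which does not appear in the equation is independent of the others and takes part in at most one pivot. After removing such variables and scaling the rest, we may assume that the feasible set is (2.1).

Let $\alpha_i=q_i'(u_i)$ and $\beta_i=q_i'(l_i)$, so that $\alpha_i<\beta_i$. At a given vertex let $L$ and $U$ be the sets of indices at their lower and upper bounds, and define

$$\alpha=\max\{\alpha_i:i\in U\},\qquad \beta=\min\{\beta_i:i\in L\},$$

with the values $-\infty$ and $+\infty$ for empty sets. An index *departs* in a pivot if it leaves a bound.

**Algorithm GP.** Start at any vertex. While there is a descent edge, perform a pivot in which any index departing from $L$ has $\beta_i=\beta$, and any index departing from $U$ has $\alpha_i=\alpha$.

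Such a greedy pivot exists whenever a descent edge does. For example, we may take the edge with the largest price difference.

We call a vertex *crossed* if $\alpha\ge\beta$. The first result shows that crossed vertices occur only at the beginning of the path.

**Lemma 3.1.** (1) *Algorithm* GP *halts or reaches an uncrossed vertex after at most $n$ pivots.*

(2) *A greedy pivot from an uncrossed vertex leads to an uncrossed vertex. If the new vertex has a basic variable, then in the next pivot this variable can only continue in the same direction.*

**Proof.** In a greedy pivot from a crossed vertex the donor has price at least $\beta$. Indeed, either it departs and has price $\alpha$, or the receiver departs and has price $\beta$. Similarly, the receiver has price at most $\alpha$. Hence $\beta$ does not decrease and $\alpha$ does not increase while the vertices are crossed.

Suppose that $i$ departs from $L$ during this period. Afterwards its price is below $\beta_i\le\beta$, so it cannot be a donor during the period and cannot depart again. The same holds for departures from $U$. Every pivot has a departure, and this proves (1).

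A pivot from an uncrossed vertex must involve a basic index $j$. By symmetry assume that $j$ is the donor. The receiver $i$ then satisfies $\beta_i=\beta\le p_j$. If $j$ joins $L$ then $\beta_j>\beta$, and if $i$ joins $U$ then $\alpha_i<\beta$. With a superscript for the new vertex, we obtain

$$\alpha^+<\beta\le\beta^+.$$

If $j$ remains basic, then $p_j^+>\beta>\alpha^+$, so $j$ cannot be the next receiver. If $i$ becomes basic, then $p_i^+<\beta\le\beta^+$, so $i$ cannot be the next donor. □

We now consider only the part of the path that begins at the first uncrossed vertex. By Lemma 3.1, a variable which departs moves monotonically until it reaches its other bound or the path ends.

A *stage* is a maximal run of consecutive pivots that start with the same basic index. The indices which depart in these pivots are the *partners* of the stage. They are distinct, so a stage has at most $n-1$ pivots. Each stage but the first is immediately preceded by a departure of its basic index. We call the stage a *repeat* if this index had also departed at some earlier time.

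The next lemma is analogous to the wiping-out property of the Preisach model of hysteresis; see Mayergoyz [1991].

**Lemma 3.2.** *If $i$ is a partner in a repeat stage with basic index $j$, then $i$ has departed before the stage, and $[\alpha_i,\beta_i]$ is a proper subset of $[\alpha_j,\beta_j]$.*

**Proof.** By symmetry assume that $j$ departed from $L$ in the pivot $\tau$ which precedes the stage. Its previous departure, in pivot $\tau_0$, was then from $U$. Since $j$ is the receiver throughout the stage, $i$ is in $U$ when the stage begins, and $\alpha_i>\alpha_j$.

At the start of pivot $\tau_0$, every $h\in U$ had $\alpha_h\le\alpha_j$ by the greedy rule. The basic index $h$ was the receiver, so it too had $\alpha_h<p_h\le\alpha_j$. Thus $i$ was in $L$ at that time, and it departed from $L$ in some pivot between $\tau_0$ and $\tau$.

At the start of that pivot $j$ was either in $L$ or basic. In the first case the greedy rule gives $\beta_i\le\beta_j$. In the second case $j$ was the donor, and $\beta_i\le p_j<\beta_j$. □

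**Theorem 3.3.** *If $m=1$, then from any vertex of problem* (1.1), *Algorithm* GP *reaches a local minimizer in at most $2n^2$ pivots.*

**Proof.** At most $n+1$ stages are not repeats. The basic index of each new stage is the last partner of the preceding stage. Hence Lemma 3.2 shows that a repeat is followed only by repeats, with strictly nested intervals, so there are at most $n$ repeats. With Lemma 3.1, the number of pivots is at most

$$n+(2n+1)(n-1)<2n^2.$$

The last vertex is a local minimizer by Lemma 2.1. □

If $L$ and $U$ are stored in heaps, a pivot costs $O(\log n)$ operations and one derivative evaluation. Any feasible point can be converted to a vertex, without increasing $q$, by fewer than $n$ transfers between variables that are not at a bound. Thus $O(n^2\log n)$ operations and $O(n^2)$ evaluations yield a local minimizer which is no worse than a prescribed feasible point.

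No pivot rule improves on the order of Theorem 3.3.

**Theorem 3.4.** *For every $n$ there is a quadratic problem* (1.1) *with $m=1$, and a vertex from which every descent path needs at least $n(n-1)/2$ pivots to reach a stationary point.*

**Proof.** Let $l=0$. Starting with $\theta_1=1$ and $M_0=0$, define

$$u_j=2+\sum_{i\le j-2}u_i,\qquad \kappa_j=4(\theta_j+M_{j-1}),\qquad M_j=\kappa_ju_j,\qquad \theta_{j+1}=\kappa_j(u_j-\tfrac32)-\theta_j.$$

Then $\theta_{j+1}\ge\theta_j+2M_{j-1}$, and so $\theta_i>M_j$ for $i\ge j+2$. Put $d_j=x_j$ for even $j$ and $d_j=u_j-x_j$ for odd $j$, and let

$$q_j(x_j)=\theta_jd_j-\tfrac12\kappa_jd_j^2.$$

Note that $|p_j|\le M_j$ and that the $M_j$ increase. Start with $d_1=1$ and $d_j=0$ for $j>1$, and choose $\gamma$ in (2.1) accordingly.

We claim that for each $j$ the path reaches the following vertex: $d_j=1$, $d_i=0$ for $i>j$, $d_{j-1}=u_{j-1}$ if $j>1$, and all indices $i\le j-2$ are in $L$ if $j$ is odd and in $U$ if $j$ is even.

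Assume that this holds for an odd $j$; the even case is symmetric. While $d_j\ge1$, the price $p_j=\kappa_jd_j-\theta_j$ exceeds $M_{j-1}$. It therefore exceeds the prices of all earlier variables, and the prices $-\theta_i$ of the later odd variables. Hence $j$ must be the donor, and a transfer to any $i\le j-2$ which is still in $L$ has negative slope. The index $j-1$ is in $U$. Among the later indices only $j+1$ can be the receiver in a pivot, and this requires $d_j\ge u_j-\frac32$.

Now $d_j=u_j-1$ once all indices $i\le j-2$ have moved to $U$, and $d_j\le u_j-3$ until then. All these indices must therefore move, one per pivot. If $j<n$, the next pivot has negative slope and transfers one unit to $j+1$. This proves the claim for $j+1$. The total number of pivots is $\sum_{j=2}^n(j-2)+(n-1)=n(n-1)/2$. □

## 4. Problems with two equations

The construction uses $k$ copies of one block, at widely separated scales. As in the example of Klee and Minty [1972], each additional block forces the work on the smaller blocks to be done twice. Here the repetition must be forced whatever pivots are chosen.

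A block has seven variables $y_i\in[0,u_i]$ and a *switch* $s\in[0,190]$. Variable $y_i$ has a weight $w_i$ and a decreasing affine function $g_i$, which are specified in Table 1. In particular, $g_1(y)=1111-y$ and $g_5(y)=1100-1600y$.

**Table 1.** Data for a block

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $u_i$ | 101 | 1 | 223 | 1 | 325 | 100 | 1 |
| $w_i$ | −1 | −6 | −1 | −800 | 0 | 2 | 29 |
| $g_i(0)$ | 1111 | 10 | 10 | 10 | 1100 | 10 | 10 |
| $g_i(u_i)$ | 1010 | −10 | −161000 | −157400 | −518900 | −10 | −163000 |

Table 2 lists eleven states $(y^{(r)},s^{(r)})$ of the block. Each satisfies $\sum_iy_i^{(r)}=326$. The table also gives

$$t^{(r)}=\sum_iw_i\big(y_i^{(r)}-y_i^{(2)}\big)+s^{(r)}$$

and the move which leads to the next state. The notation $i\to i'$ denotes the transfer with donor $y_i$ and receiver $y_{i'}$.

**Table 2.** States of a block

| $r$ | $y_1$ | $y_2$ | $y_3$ | $y_4$ | $y_5$ | $y_6$ | $y_7$ | $s$ | $t$ | move |
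|---|---|---|---|---|---|---|---|---|---|---|
| 0 | 101 | 1 | 223 | 1 | 0 | 0 | 0 | 0 | −330 | 1→6 |
| 1 | 1 | 1 | 223 | 1 | 0 | 100 | 0 | 0 | −30 | 1→7 |
| 2 | 0 | 1 | 223 | 1 | 0 | 100 | 1 | 0 | 0 | raise $s$ |
| 3 | 0 | 1 | 223 | 1 | 0 | 100 | 1 | 190 | 190 | 2→5 |
| 4 | 0 | 0 | 223 | 1 | 1 | 100 | 1 | 190 | 196 | 6→5 |
| 5 | 0 | 0 | 223 | 1 | 101 | 0 | 1 | 190 | −4 | lower $s$ |
| 6 | 0 | 0 | 223 | 1 | 101 | 0 | 1 | 0 | −194 | 7→5 |
| 7 | 0 | 0 | 223 | 1 | 102 | 0 | 0 | 0 | −223 | 3→5 |
| 8 | 0 | 0 | 0 | 1 | 325 | 0 | 0 | 0 | 0 | raise $s$ |
| 9 | 0 | 0 | 0 | 1 | 325 | 0 | 0 | 190 | 190 | 4→7 |
| 10 | 0 | 0 | 0 | 0 | 325 | 0 | 1 | 190 | 1019 | |

Table 3 gives the numbers

$$\pi_i^{(r)}=g_i\big(y_i^{(r)}\big)-w_it^{(r)},$$

which will play the role of prices. An entry is bold if the variable is at its upper bound, starred if it is between its bounds, and plain if the variable is zero.

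**Table 3.** Prices in a block

| $r$ | $\pi_1$ | $\pi_2$ | $\pi_3$ | $\pi_4$ | $\pi_5$ | $\pi_6$ | $\pi_7$ |
|---|---|---|---|---|---|---|---|
| 0 | **680** | **−1990** | **−161330** | **−421400** | 1100 | 670 | 9580 |
| 1 | 1080\* | **−190** | **−161030** | **−181400** | 1100 | **50** | 880 |
| 2 | 1111 | **−10** | **−161000** | **−157400** | 1100 | **−10** | **−163000** |
| 3 | 1301 | **1130** | **−160810** | **−5400** | 1100 | **−390** | **−168510** |
| 4 | 1307 | 1186 | **−160804** | **−600** | −500\* | **−402** | **−168684** |
| 5 | 1107 | −14 | **−161004** | **−160600** | −160500\* | 18 | **−162884** |
| 6 | 917 | −1154 | **−161194** | **−312600** | −160500\* | 398 | **−157374** |
| 7 | 888 | −1328 | **−161223** | **−335800** | −162100\* | 456 | 6477 |
| 8 | 1111 | 10 | 10 | **−157400** | **−518900** | 10 | 10 |
| 9 | 1301 | 1150 | 200 | **−5400** | **−518900** | −370 | −5500 |
| 10 | 2130 | 6124 | 1029 | 815210 | **−518900** | −2028 | **−192551** |

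**Lemma 4.1.** (1) *Let $i\ne i'$, $y_i^{(r)}>0$, and $y_{i'}^{(r)}<u_{i'}$. Then $\pi_i^{(r)}-\pi_{i'}^{(r)}\ge10$ if $i\to i'$ is the move of state $r$, and $\pi_i^{(r)}-\pi_{i'}^{(r)}\le-10$ otherwise.*

(2) *In states 2 and 8 every variable is at a bound. The price is at least $10$ at a lower bound and at most $-10$ at an upper bound.*

**Proof.** For (1), compare the bold and starred entries in each row of Table 3 with the plain and starred entries. Part (2) is read from rows 2 and 8. □

We now assemble the blocks. Let $K$ be a sufficiently large integer. All constants implied by $O(\cdot)$ below are absolute, so $K$ can be chosen independently of $k$. Put $v_i=w_i+\frac12$. Then $v_i\le-\frac12$ for the variables $i\le4$, which are at their upper bounds in state 0, and $v_i\ge\frac12$ for the variables $i\ge5$, which are zero in state 0. Replacing $w_i$ by $v_i$ does not change $t^{(r)}$.

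For each *level* $j=1,\dots,k$ introduce the variables

$$0\le x_{ij}\le K^{3j}u_i\quad(1\le i\le7),\qquad 0\le s_j\le190K^{2j}.$$

There is one more variable $t$, with $|t|\le K^{2k+1}$. The two equations are

$$\sum_{i,j}\big(x_{ij}-K^{3j}y_i^{(2)}\big)=\tfrac12,\tag{4.1}$$

$$t=\sum_{i,j}K^{-j}v_i\big(x_{ij}-K^{3j}y_i^{(2)}\big)+\sum_js_j.\tag{4.2}$$

The objective is a sum of univariate quadratics. The term for $t$ is $-\frac12t^2$. The term for $x_{ij}$ has derivative $K^jg_i(K^{-3j}x_{ij})$. The term for $s_j$ has derivative $\beta_j$ at the lower bound and $\alpha_j$ at the upper bound, where

$$\beta_1=-K^2,\qquad \beta_j=600K^{2j-2}\ \ (j>1),\qquad \alpha_j=1-4K^{2j}-330\sum_{h<j}K^{2h}.\tag{4.3}$$

All terms are strictly concave, and each coefficient is a rational number with $O(k)$ bits. We call this problem $P_k$.

Equation (4.2) gives $t=O(K^{2k})$, so the bounds on $t$ are never active. After $t$ is eliminated, the feasible set is the product of a knapsack polytope in $x$ and a box in $s$. Its edges are the edges of the knapsack polytope and the moves of one switch between its bounds. The price of $x_{ij}$ becomes

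$$p_{ij}=K^jg_i(K^{-3j}x_{ij})-K^{-j}v_it.\tag{4.4}$$

Raising $s_j$ from zero is a pivot if and only if $t\ge\beta_j$. Lowering $s_j$ from its upper bound is a pivot if and only if $t\le\alpha_j$.

By (4.1), exactly one $x_{ij}$ is basic at each vertex, so $P_k$ is nondegenerate. We write $\hat x$ for the vector obtained by subtracting $\frac12$ from this component. All components of $\hat x$ are multiples of $K^3$.

## 5. The exponential lower bound

The behavior of $P_k$ can be described informally as follows. Level $j$ waits in states 2 and 8, because $t$ does not reach $\beta_j$ until level $j-1$ arrives at state 10. Between these two waits it passes through state 5, where the negative value of $t$ drives all lower levels back to state 0. The threshold $\alpha_j$ is chosen so that level $j$ cannot leave state 5 until this reset is complete. While $s_j$ is raised the pivot rule has much freedom on the lower levels, but the reset erases whatever it does there.

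A *phase* consists of a level $j$, a state $r$, and states $r_h\in\{2,8\}$ for all $h>j$. We require $r\notin\{2,8\}$ unless $j=1$. We denote the phase by $(j,r)$, leaving the $r_h$ implicit. The *next* phase is

- $(j-1,0)$ with $r_j=r+1$, if $j>1$ and $r\in\{1,7\}$;
- $(j+1,r_{j+1}+1)$, if $r=10$ and $j<k$;
- $(j,r+1)$, in all other cases with $r<10$.

The phase $(k,10)$ is *final*.

The *reference point* $(z,\sigma)$ of a phase puts each level $h>j$ in state $r_h$, level $j$ in state $r$, and each level $h<j$ in state 0. Here putting level $h$ in state $\rho$ means that $z_{ih}=K^{3h}y_i^{(\rho)}$ and $\sigma_h=K^{2h}s^{(\rho)}$. A vertex *belongs to* the phase if

$$s_h=\sigma_h\quad\text{and}\quad|x_{ih}-z_{ih}|\le\tfrac14K^{3j}\qquad\text{for all }h\ge j\text{ and all }i,\tag{5.1}$$

and if, in addition,

$$s=\sigma\quad\text{and}\quad\hat x=z\qquad\text{when }s^{(r)}=0.\tag{5.2}$$

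Thus the lower levels are unrestricted when $s^{(r)}=190$. We first estimate the prices.

**Lemma 5.1.** *The following statements hold at any vertex that belongs to a phase $(j,r)$.*

(1) *A variable $x_{ih}$ with $h\ge j$ differs from $z_{ih}$ only if it is basic, and the difference is $O(K^{3j-3})$.*

(2) *$K^{-2j}t=t^{(r)}+O(K^{-2})$ and $K^{-j}p_{ij}=\pi_i^{(r)}-\frac12t^{(r)}+O(K^{-2})$.*

(3) *Assume that $h>j$, or that $h<j$ and $t^{(r)}<0$. Then $K^{-j}p_{ih}\ge K$ if $z_{ih}=0$, and $K^{-j}p_{ih}\le-K$ if $z_{ih}$ is at its upper bound.*

**Proof.** On levels $h\ge j$ the reference values and the bounds are multiples of $K^{3j}$. By (5.1), a variable on these levels which differs from its reference value is not at a bound, so it is the basic variable. The ranges of all $x_{ih}$ with $h<j$ sum to $O(K^{3j-3})$, and thus (4.1) gives (1).

At the reference point, level $j$ contributes $K^{2j}t^{(r)}$ to (4.2), and the higher levels contribute zero. The difference in (1) contributes $O(K^{2j-3})$, and the lower levels contribute $O(K^{2j-2})$. This proves the estimate for $t$. The estimate for $p_{ij}$ follows from (4.4).

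Equation (4.4) also shows that

$$K^{-j}p_{ih}=\begin{cases}K^{h-j}\big(\pi_i^{(r_h)}+O(K^{-2})\big),&h>j,\\[2pt] K^{j-h}\big(-v_it^{(r)}+O(K^{-2})\big),&h<j.\end{cases}$$

For $h>j$, statement (3) follows from Lemma 4.1(2). For $h<j$ it follows from the signs of the $v_i$, since $|v_i|\ge\frac12$ and every negative $t^{(r)}$ is at most $-4$. □

The next result shows that the reset cannot be avoided.

**Lemma 5.2.** *At a vertex that belongs to a phase $(j,5)$, we have $t<\alpha_j$ if all variables on the levels $h<j$ have their reference values, and $t>\alpha_j$ otherwise.*

**Proof.** Since $0<y_5^{(5)}<u_5$, condition (5.1) shows that $x_{5j}$ is basic. Hence all other variables on the levels $h\ge j$ have their reference values, and all variables on the lower levels are at a bound. The right side of (4.2) equals $\alpha_j-1$ at the reference point. Eliminating $x_{5j}$ with (4.1), we obtain

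$$t=\alpha_j-1+\tfrac14K^{-j}+\sum_{h<j}\sum_i\big(K^{-h}v_i-\tfrac12K^{-j}\big)(x_{ih}-z_{ih})+\sum_{h<j}s_h.$$

In the double sum, both factors are nonpositive for $i\le4$ and nonnegative for $i\ge5$. The first factor has magnitude at least $\frac14K^{-h}$, and the second is either zero or of magnitude at least $K^{3h}$. Also, $s_h$ is either $0$ or $190K^{2h}$. Thus each lower variable contributes zero if it has its reference value, and at least $\frac14K^2>1$ otherwise. □

**Lemma 5.3.** *A pivot from a vertex that belongs to a nonfinal phase leads to a vertex that belongs to the same phase or to the next phase.*

**Proof.** Let the phase be $(j,r)$. We consider transfers first.

Call $x_{ih}$ *controlled* if $h\ge j$ or $s^{(r)}=0$. If $s^{(r)}=0$ and $j>1$, then $t^{(r)}<0$. Hence Lemma 5.1(3) applies to every controlled variable outside level $j$. Call a transfer *long* if both of its variables are controlled, the reference value of the donor is positive, and the reference value of the receiver is below its upper bound.

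A transfer which is not long either involves a level $h<j$, or moves a variable on a level $h\ge j$ toward a bound which is its reference value. In both cases the amount transferred is $O(K^{3j-3})$, so (5.1) is preserved by Lemma 5.1(1). If $s^{(r)}=0$, then all variables are controlled, and $x-z$ has a single nonzero component, equal to $\frac12$. The donor must then be the basic variable and have the value $\frac12$. The transfer moves this amount to another variable and leaves $\hat x$ unchanged. Thus the new vertex belongs to the same phase.

Now consider a long transfer which is a pivot. After division by $K^j$, a donor outside level $j$ has price at most $-K$, a receiver outside level $j$ has price at least $K$, and the prices on level $j$ are $O(1)$. Both variables must therefore be on level $j$. By Lemmas 4.1(1) and 5.1(2), the transfer is the move of state $r$. The amount transferred is $K^{3j}$ times the amount in Table 2, up to an error $O(K^{3j-3})$.

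If $s^{(r)}=190$, then $r\in\{3,4,9\}$. The next phase imposes only (5.1), and this condition holds. If $s^{(r)}=0$, the error in the amount is at most $\frac12$. Each component of the new vector $x^+$ is then within 1 of the corresponding component of the next reference vector $z^+$. The components of $\hat x^+$ and $z^+$ are multiples of $K^3$, so $\hat x^+=z^+$. In both cases the new vertex belongs to the next phase.

It remains to consider a pivot which moves a switch $s_h$. We use (4.3) and the estimate for $t$ in Lemma 5.1(2).

If $h>j$, then $s_h=0$, and the pivot requires $t\ge600K^{2h-2}$. Since $t^{(r)}\le196$ for $r<10$ and $t^{(10)}=1019$, we must have $h=j+1$ and $r=10$. States 3 and 9 differ from states 2 and 8 only in the switch, so the new vertex belongs to the next phase.

If $h=j$ and $s^{(r)}=0$, the pivot requires $t\ge\beta_j\ge-K^2$. Since $t^{(r)}\le-30$ for $r\in\{0,1,6,7\}$, we must have $j=1$ and $r\in\{2,8\}$. Again the new vertex belongs to the next phase.

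If $h=j$ and $s^{(r)}=190$, the pivot requires $t\le\alpha_j<0$, and so $r=5$. By Lemma 5.2 all lower variables have their reference values. Hence the new vertex satisfies (5.1) and (5.2) for the phase $(j,6)$.

Finally, let $h<j$. If $s^{(r)}=190$, the move does not affect membership in the phase. If $s^{(r)}=0$, then $s_h=0$ and $t<-K^{2j}<\beta_h$, so the move is not a pivot. □

We must also show that the path cannot end early.

**Lemma 5.4.** *A vertex that belongs to a nonfinal phase is not stationary.*

**Proof.** Let the phase be $(j,r)$. If the move of state $r$ is a transfer, then the corresponding direction on level $j$ is feasible by (5.1). It has negative slope by Lemmas 4.1(1) and 5.1(2).

If $r\in\{2,8\}$, then $j=1$ and $t>\beta_1$, so raising $s_1$ has negative slope. If $r=10$, then $j<k$ and $t>\beta_{j+1}$, so raising $s_{j+1}$ has negative slope.

The remaining case is $r=5$. If $x_{ih}\ne z_{ih}$ for some $h<j$, move $x_{ih}$ toward $z_{ih}$ and compensate with the basic variable $x_{5j}$. This direction has negative slope by parts (2) and (3) of Lemma 5.1. If $s_h>0$ for some $h<j$, then lowering $s_h$ has negative slope because $t<-3K^{2j}<\alpha_h$. Otherwise Lemma 5.2 shows that lowering $s_j$ has negative slope. □

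**Theorem 5.5.** *For every $k\ge1$, $P_k$ is a nondegenerate problem of the form* (1.1) *with $m=2$, $n=8k+1$, strictly concave quadratic functions $q_i$, and rational coefficients of $O(n)$ bits each. It has a vertex from which every descent path needs at least $10(2^k-1)$ pivots to reach a stationary point.*

**Proof.** Put all levels in state 0 and add $\frac12$ to $x_{51}$. The resulting vertex belongs to the phase $(k,0)$.

Let $N_j$ be the number of changes of phase from $(j,0)$ to $(j,10)$. Clearly $N_1=10$. For $j>1$ the phases occur in the order

$$(j,0),\ (j,1),\ \underbrace{(j-1,0),\dots,(j-1,10)},\ (j,3),\dots,(j,7),\ \underbrace{(j-1,0),\dots,(j-1,10)},\ (j,9),\ (j,10),$$

where each brace stands for a complete run of the lower levels. Hence $N_j=2N_{j-1}+10$, and $N_k=10(2^k-1)$.

By Lemma 5.3, a vertex reached after fewer than $N_k$ pivots belongs to a nonfinal phase. By Lemma 5.4 it is not stationary. □

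A problem with $m=2$ has $O(n^22^n)$ vertices, and a descent path visits no vertex twice. The worst-case number of pivots for the best rule is therefore $2^{\Theta(n)}$.

Theorem 5.5 also shows that separability is essential in Theorem 3.3. Eliminating $t$ from $P_k$ yields the following result.

**Corollary 5.6.** *For every $k\ge1$ there is a strictly concave quadratic program with $8k$ bounded variables and one equation, whose Hessian is a diagonal matrix plus a matrix of rank one, and a vertex from which every descent path needs at least $10(2^k-1)$ pivots to reach a stationary point.* □
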